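# Single-Agent Policy Graph Search With State Merges

Claude

*Autonomous unpublished manuscript*

## Abstract

When two paths reach the same state, Levin tree search may discard the less probable one, and its guarantee depends on the probability of a single path. Sampling benefits from the total probability $\pi_d^+$ of all solutions of length at most $d$, but only in expectation, and with a logarithmic overhead when $d$ is unknown. We ask whether a systematic search can *add* the probabilities of paths that meet. We give a deterministic algorithm without parameters that does so. For every Markovian policy, its bound on state expansions is at most the slenderness bound of Levin tree search, and can be exponentially smaller. If there is one goal state and the transition probabilities into each state sum to at most 1, it expands at most $1+\min_d d/\pi_d^+$ states. Neither condition can be dropped. If the sums may reach $1+\varepsilon$, deterministic search needs exponentially many expansions and randomized search needs the logarithm. With $k$ goal states the bound is multiplied by $k$, and this factor is optimal even for randomized algorithms.

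## 1 Introduction

Orseau, Lelis, Lattimore and Weber (2018) proposed two ways to search with a policy $\pi$. LevinTS is deterministic and reaches a node $n$ of depth $d(n)$ within about $d(n)/\pi(n)$ expansions. LubyTS samples trajectories and takes $O(L\log 2L)$ steps in expectation, where
$$L:=\min_{d\ge1}\frac{d}{\pi_d^+}$$
and $\pi_d^+$ is the probability of reaching a goal within $d$ steps. They showed that each can be exponentially faster than the other. LubyTS gains when there are many solution paths. LevinTS gains from *state cuts*, which drop a node if its state has already been expanded with at least the same probability.

Often there are many solution paths but few goal states, for example because actions commute. State cuts then throw away exactly the probability that makes sampling fast. This suggests replacing them with *state merges*, which add this probability. Can a search that merges states replace $\pi(n)$ by $\pi_d^+$ in the guarantee of LevinTS?

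Later work has sharpened that guarantee in other directions. It has added heuristics (Orseau and Lelis, 2021), replaced $d/\pi$ by the smaller slenderness cost, and added rerooting (Orseau et al., 2024; Tuero et al., 2026). These bounds still concern one solution path. Monte-Carlo graph search merges states in order to share value estimates (Leurent and Maillard, 2020), and has guarantees of a different kind.

We show that the answer depends on the *inflow* of a state, the sum of the probabilities of the transitions into it. Our algorithm, FillGS, satisfies the slenderness bound for every Markovian policy. If all inflows are at most 1 and there are $k$ goal states, it also expands at most $1+kL$ states. For one goal state, this removes both the randomness and the logarithm from the bound of LubyTS. A sampling variant, WalkGS, has the same bounds in expectation. We then prove that 1 is the exact threshold on the inflow, and that randomization cannot improve the factor $k$.

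The underlying processes are classical. FillGS grows a divisible sandpile (Levine and Peres, 2009), a form of the filling scheme of Chacon and Ornstein (1960); see also Lovász and Winkler (1995). WalkGS grows an internal DLA cluster (Diaconis and Fulton, 1991; Lawler et al., 1992). Our upper bounds use the mean-value property of these processes, and Theorem 5 can be read as an algorithmic form of the maximal ergodic inequality of Hopf (1954).

The closest algorithmic work is on local clustering in undirected graphs. Flow diffusion uses the same filling idea (Fountoulakis et al., 2020). Local push and its refinements approximate personalized PageRank to accuracy $\delta$ with $O(1/\delta)$ queries (Andersen et al., 2006; Wei and Yang, 2026; Cui et al., 2026). This gives $O(d/\pi_d^+)$ for the simple random walk on a bounded-degree undirected graph when $d$ is known. To our knowledge, the connection with LevinTS, the search guarantees for directed state spaces with unknown $d$, and the lower bounds are new.

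## 2 Notation and background

A problem has a countable set of states $\mathcal S$, a finite set of actions $\mathcal A$, a deterministic transition function $T$, an initial state $s_0$, and a set of goal states that excludes $s_0$. A *node* $n$ is a finite sequence of actions. It has length $d(n)$ and leads from $s_0$ to the state $T(n)$. We write $n'\preceq n$ if $n'$ is a prefix of $n$, possibly empty or equal to $n$.

The policy is Markovian: in state $x$ it chooses action $a$ with probability $\pi(a|x)$. The probability $\pi(n)$ is the product of these along $n$. The policy defines a Markov chain with transition matrix
$$P(x,y):=\sum_{a:\,T(x,a)=y}\pi(a|x).$$
Let $\tau$ be the first time the chain visits a goal when started at $s_0$. Then $\pi_d^+=\Pr(\tau\le d)$.

*Expanding* a state $x$ tests whether it is a goal and reveals $T(x,\cdot)$ and $\pi(\cdot|x)$. An algorithm may expand only $s_0$ and successors of expanded states, and has no other access to the problem. It may store what it has seen. The search time $N$ is the number of distinct states expanded, up to and including the first goal. Computation on stored states is accounted for separately in Section 5.

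The *inflow* of $y$ is $\sum_xP(x,y)$. The policy is *balanced* if every inflow is at most 1. Examples are:

- any policy on a tree;
- any fixed distribution over actions that each permute the states, as in Rubik's cube;
- the uniform policy in a maze or sliding-tile puzzle where illegal moves leave the state unchanged, since $P$ is then symmetric.

For a finite set $V$ of states, let $\omega_V(y)$ be the probability that the chain started at $s_0$ visits a state outside $V$ and that the first such state is $y$. Thus $\omega_\emptyset$ is the unit mass at $s_0$, and $\sum_y\omega_V(y)\le1$. The vector $\omega_V$ has finite support and can be computed once the states of $V$ are expanded. We write $\langle f,h\rangle:=\sum_xf(x)h(x)$.

We compare with three known results.

- Best-first search with the *slenderness cost* $\sigma(n):=\sum_{n'\preceq n}1/\pi(n')$ reaches $n$ within $\sigma(n)\le1+d(n)/\pi(n)$ expansions (Orseau et al., 2024).
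- LubyTS takes at most $\min_d\{d+(d/\pi_d^+)(\log_2(d/\pi_d^+)+6.1)\}$ steps in expectation (Orseau et al., 2018).
- Among all schedules for restarting the chain, including those tuned to the law of $\tau$, the optimal expected number of steps is $\ell^*:=\inf_t\mathbb E[\min(\tau,t)]/\pi_t^+$ (Luby et al., 1993).

## 3 Filling search: enumeration with state merges

We begin by showing how much state cuts can lose.

**Theorem 1.** *For every $D\ge2$ there is a problem with two actions, a balanced policy, one goal state and $L\le4D$, on which LevinTS with state cuts expands at least $2^{D-2}$ states. This holds for both costs $d/\pi$ and $\sigma$.*

*Proof.* The policy is uniform. One action at $s_0$ leads to the root of an infinite binary tree. The other leads to the first rung of a ladder. Each rung has two states, and the two actions at either state lead to the two states of the next rung. All inflows are at most 1. The goal is a state of rung $D$, so $\pi_D^+=1/4$. Both costs are increasing functions of the depth alone. Hence the $2^{D-2}$ tree states at depth $D-1$ are expanded before the goal. ∎

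To recover the lost probability, think of each state as a container of capacity 1. We pour mass into $s_0$. A full state passes on everything it receives, divided according to the policy. A state is expanded at the moment it becomes full. Algorithm 1 jumps from one such moment to the next. It stores the mass $\nu(x)$ held by each state and the total mass $m$ poured.

**Algorithm 1: Filling graph search.**
```
def FillGS()
  V := ∅;  ν := 0;  m := 0
  while ω_V ≠ 0
    y := a minimizer of (1 − ν(x)) / ω_V(x) over x with ω_V(x) > 0
    Δ := (1 − ν(y)) / ω_V(y)
    ν := ν + Δ·ω_V;  m := m + Δ
    expand y;  if y is a goal: return true
    V := V ∪ {y}
  return false
```

Let $V_i$ be the set expanded before step $i$, and let $y_i,\Delta_i,\nu_i,m_i$ be the values computed at that step. Then $\Delta_1=1$, all $\Delta_j$ are nonnegative, and
$$m_i=\sum_{j\le i}\Delta_j,\qquad \nu_i=\sum_{j\le i}\Delta_j\,\omega_{V_j}\le1,\qquad \nu_i=1\text{ on }V_i\cup\{y_i\}.\tag{1}$$

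FillGS is a best-first search for a cost defined by regions instead of paths. For a finite set $U$ and $y\in U$, let $h_{U,y}(x)$ be the probability that the chain started at $x$ reaches $y$ before visiting any state outside $U$. It equals 1 at $y$ and 0 outside $U$. Define
$$c(y):=\inf_{U\ni y}\ \frac{\sum_xh_{U,y}(x)}{h_{U,y}(s_0)},$$
where the ratio is infinite if the denominator is zero.

**Theorem 2.** *At every step $i$ of FillGS,*
$$i\le m_i=c(y_i)=\min_{y\notin V_i}c(y).$$
*The algorithm does not return false while a state of finite cost is unexpanded. Consequently, $N\le c(g)$ for every goal state $g$.*

*Proof.* By (1), $i\le\sum_x\nu_i(x)\le m_i$.

Fix $y\notin V_i$ and a finite $U\ni y$, and write $h=h_{U,y}$. Let $j\le i$. A trajectory that reaches $y$ within $U$ leaves $V_j$ no later than it reaches $y$. The strong Markov property therefore gives
$$h(s_0)\le\langle\omega_{V_j},h\rangle.\tag{2}$$
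If $V_j\subseteq U$, the part of the trajectory before the exit automatically lies in $U$, and (2) is an equality.

Multiplying (2) by $\Delta_j$ and summing gives
$$m_ih(s_0)\le\langle\nu_i,h\rangle\le\sum_xh(x).$$
Hence $m_i\le c(y)$. For $y=y_i$ and $U=V_i\cup\{y_i\}$, both inequalities are equalities, so $c(y_i)=m_i$.

Finally, if an unexpanded state has finite cost, then (2) applies to the current set $V$ with some $h$ such that $h(s_0)>0$. Thus $\omega_V\ne0$. ∎

The next theorem shows that this guarantee contains that of LevinTS, and that on trees FillGS is LevinTS with the slenderness cost.

**Theorem 3.** *For every Markovian policy and every node $n$ with $\pi(n)>0$, we have $c(T(n))\le\sigma(n)$. Equality holds if every state is reached by exactly one node.*

*Proof.* Erasing a cycle from $n$ removes some terms of $\sigma(n)$. It does not increase the others, since the policy is Markovian. We may therefore assume that the states along $n$ are distinct. Let $U$ be the set of these states and $h=h_{U,T(n)}$. By the Markov property, $h(s_0)\ge\pi(n')h(T(n'))$ for all $n'\preceq n$. Summing $h(T(n'))/h(s_0)\le1/\pi(n')$ proves the inequality.

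In a tree, $h_{U,T(n)}$ vanishes off the path to $T(n)$. It is positive at $s_0$ only if $U$ contains the whole path, and then it equals $\pi(n)/\pi(n')$ at $T(n')$. This gives equality. ∎

We now add the probabilities of different paths, using the following criterion.

**Lemma 4.** *Let $h:\mathcal S\to[0,1]$ and $p>0$. Suppose that $\langle\omega_V,h\rangle\ge p$ for every finite $V$ that contains $s_0$ and no goal. Then FillGS satisfies*
$$N\le1+\frac1p\sum_{x\ne s_0}h(x).$$

*Proof.* The hypothesis prevents the algorithm from returning false. For $j\ge2$, the set $V_j$ contains $s_0$ and no goal, and $\omega_{V_j}(s_0)=0$. So at every step $i$, by (1),
$$(i-1)p\le(m_i-1)p\le\sum_{j=2}^i\Delta_j\langle\omega_{V_j},h\rangle\le\sum_{x\ne s_0}h(x).\qquad∎$$

**Theorem 5.** *If the policy is balanced and there are at most $k$ goal states, then FillGS satisfies*
$$N\le1+k\min_{d\ge1}\frac{d}{\pi_d^+}.$$

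*More generally, consider any Markovian policy and any goal state $g$. Let $0\le Q\le P$ entrywise, $w:\mathcal S\to[1,\infty)$ and $\kappa\ge1$ satisfy $\sum_xw(x)Q(x,y)\le\kappa w(y)$ for all $y$. Let $q_d$ be the total $Q$-weight of the paths from $s_0$ of length at most $d$ that end at their first visit to $g$. Then for every $d\geq1$,*
$$N\le1+\frac{w(g)\,(1+\kappa+\dots+\kappa^{d-1})}{q_d}.\tag{3}$$

*Proof.* Let $h_t(x)\in[0,1]$ be the total $Q$-weight of the paths from $x$ of length at most $t$ that end at their first visit to $g$. Thus $q_d=h_d(s_0)$.

Let $V$ be finite, with $s_0\in V$ and $g\notin V$. Split each path counted in $q_d$ at its first state outside $V$. The first part has at least one step, so the second has at most $d-1$. Since $Q\le P$, we obtain $q_d\le\langle\omega_V,h_{d-1}\rangle$. Moreover,
$$\sum_xh_{d-1}(x)\le\sum_{t<d}\sum_xw(x)Q^t(x,g)\le w(g)\sum_{t<d}\kappa^t.\tag{4}$$
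Lemma 4 gives (3).

For the first claim, take $Q=P$, $w=1$ and $\kappa=1$. For each $d$, the union bound shows that some goal has $q_d\ge\pi_d^+/k$. ∎

The algorithm is given none of $d,k,Q,w,\kappa$. Thus, even for an unbalanced policy, it competes with the best balanced part $Q$ of that policy. A single path without cycles is one such part. The weights cover the simple random walk on an irregular undirected graph: take $\kappa=1$ and let $w$ be the degree divided by the minimum degree.

**Corollary 6.** *Every problem satisfies $L\le2\ell^*$. Hence, with a balanced policy and one goal state, FillGS satisfies $N\le1+2\ell^*$.*

*Proof.* We have $\Pr(\tau\le x)\le x/L$ for all real $x\ge0$. Fix $t$ with $q:=\pi_t^+>0$. Then $t\ge qL$, so
$$\mathbb E[\min(\tau,t)]\ge\int_0^{qL}(1-x/L)\,dx\ge qL/2.\qquad∎$$

The bound $1+d/\pi_d^+$ is exact for deterministic algorithms whenever $M=1/\pi_d^+$ is an integer. Let $s_0$ lead uniformly to $M$ chains, and put the goal at the last state of depth $d$ that the algorithm expands. Then $N\ge1+Md$.

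## 4 Walk search: sampling without a restart schedule

LubyTS chooses the length of each trajectory in advance. A sampler that remembers states can use a simpler rule: restart as soon as one new state has been expanded.

**Algorithm 2: Walk graph search.**
```
def WalkGS()
  V := ∅
  while ω_V ≠ 0
    follow the policy from s0 until it reaches a state y ∉ V
      (start again if it enters a state from which it cannot leave V)
    expand y;  if y is a goal: return true
    V := V ∪ {y}
  return false
```

The loop condition and the test for being trapped in $V$ only require reachability along stored transitions of positive probability. Since $V$ is finite, each iteration ends almost surely.

**Theorem 7.** *WalkGS satisfies $\mathbb E[N]\le c(g)$ for every goal state $g$. It also satisfies the bounds of Lemma 4 and Theorem 5 in expectation.*

*Proof.* Let $h$ and $p$ be as in Lemma 4. Given the past, the $i$th expanded state $y_i$ has law $\omega_{V_i}$ divided by its total mass, which is at most 1. Hence, for $i\ge2$,
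$$\mathbb E\big[h(y_i)\mathbf 1\{N\ge i\}\big]\ge p\Pr(N\ge i).$$
The states $y_2,y_3,\dots$ are distinct and differ from $s_0$. Summing over $i\ge2$ gives $p(\mathbb E[N]-1)\le\sum_{x\ne s_0}h(x)$.

Theorem 5 follows as before. For the bound $c(g)$, take $h=h_{U,g}$ and $p=h(s_0)$, which (2) permits. ∎

The logarithmic lower bound of Luby et al. (1993) does not apply here. It concerns strategies that cannot look inside a run and that pay for every step.

## 5 Strengths and weaknesses of FillGS and WalkGS

On the ladder of Theorem 1, FillGS expands at most $4D+1$ states, against at least $2^{D-2}$ for LevinTS.

Commuting actions give a more familiar example. Fix $b$, let the states be the vectors of $b$ nonnegative integers, and let each of $b$ equally likely actions increment one coordinate. The start is the origin and the goal is $(D,\dots,D)$. The policy is balanced, and Stirling's formula gives $\pi_{bD}^+=\Theta(D^{-(b-1)/2})$. So FillGS expands $O(D^{(b+1)/2})$ states. LevinTS with state cuts is a breadth-first search here and expands $\Theta(D^b)$ states.

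FillGS can also be exponentially faster than both earlier algorithms on the same problem. Replace the ladder of Theorem 1 by a combination lock with states $z_1,\dots,z_D$. One action advances, the other returns to $z_1$, and the goal is $z_D$. For $U=\{s_0,z_1,\dots,z_D\}$, the function $h_{U,z_D}$ equals 1 on the lock and $1/2$ at $s_0$. Hence $N\le2D+1$. LevinTS still expands at least $2^{D-2}$ states. Reaching the goal requires $D-1$ consecutive advances, so $\pi_d^+\le d\,2^{-(D-1)}$. By Corollary 6, every restart schedule takes at least $2^{D-2}$ steps in expectation.

These gains require storing the explored graph and computing on it. WalkGS may take many steps through stored states, exponentially many on the lock. For FillGS the overhead is always polynomial.

**Exact computation.** For each $x\in V$, maintain the exit distribution $H(x,\cdot)$ of $V$ for the chain started at $x$. For $z\notin V$, let $H(z,\cdot)$ be the unit mass at $z$. To add $y$ to $V$:

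1. Compute $r=\sum_zP(y,z)H(z,\cdot)$.
2. Set $H(y,z)=r(z)/(1-r(y))$ for $z\ne y$, or set the row to zero if $r(y)=1$.
3. Add $H(x,y)H(y,z)$ to $H(x,z)$ for $x\in V$ and $z\neq y$, and delete column $y$.

There are $O(N)$ stored rows and $O(|\mathcal A|N)$ columns. So FillGS uses $O(|\mathcal A|N^3)$ arithmetic operations in total, and the separation on the lock also holds when all operations are counted.

**Local computation.** The bounds of Theorem 5 can be obtained more cheaply by moving mass one transition at a time, as in local push.

**Algorithm 3: Pouring a fixed mass.**
```
def pour(m)
  ν := 0;  f := mass m at s0
  for t := 0 to m
    f' := 0
    for each x with f(x) > 0
      r := min(f(x), 1 − ν(x));  ν(x) := ν(x) + r
      if ν(x) = 1
        expand x unless it is stored;  if x is a goal: return true
        f' := f' + (f(x) − r)·P(x, ·)
    f := f'
  return false
```

**Theorem 8.** *Let $B$ be any finite value of the right-hand side of (3). Calling `pour(m)` for $m=1,2,4,\dots$ finds a goal with at most $2B$ expansions and $O(|\mathcal A|B^2)$ arithmetic and dictionary operations. If all paths from $s_0$ to any given state have the same length, the number of operations is $O(|\mathcal A|B)$.*

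The proof is in Appendix A. The last case includes the ladder and the commuting actions.

## 6 Unbalanced policies and multiple goal states

A learned policy need not be balanced, and a problem may have many goal states. We now show that the resulting losses are unavoidable.

Consider the problems with $L\le\theta$, at most $k$ goal states, and all inflows at most $\kappa$. Let $\mathrm{Det}(\theta,k,\kappa)$ be the best worst-case value of $N$ that a deterministic algorithm achieves on this class. Let $\mathrm{Rand}(\theta,k,\kappa)$ be the corresponding value of $\mathbb E[N]$ for randomized algorithms. The algorithms may know $\theta$, $k$ and $\kappa$. Theorem 5 and a single chain give, for $\theta\ge1$,
$$\mathrm{Det}(\theta,1,1)=\mathrm{Rand}(\theta,1,1)=\lfloor\theta\rfloor+1.$$

**Inflows above 1.** Any fixed excess changes the order of both quantities.

**Theorem 9.** *For every $\varepsilon\in(0,1]$ and all sufficiently large $\theta$,*
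$$\mathrm{Det}(\theta,1,1+\varepsilon)=2^{\Theta(\varepsilon\theta)},\qquad \mathrm{Rand}(\theta,1,1+\varepsilon)=\Theta(\theta\log\theta).$$
*The upper bounds are attained by FillGS and LubyTS respectively. The lower bounds hold with at most three actions.*

*Proof.* The depth attaining $L$ is at most $\theta$, so (3) gives $N\le1+\theta(1+\varepsilon)^\theta$. The bound for LubyTS was stated in Section 2.

*Deterministic lower bound.* In every state, one action has probability $1-\varepsilon$ and leaves the state unchanged. The other two are *moves* and have probability $\varepsilon/2$ each. From $s_0$, the moves form a binary tree with $2^{D+1}$ leaves. There are also two *funnels*. These are binary trees with $2^D$ leaves each, in which both moves lead toward the root. Each funnel root is followed by an infinite chain.

The leaves of the first tree are matched one-to-one with the funnel leaves, and both moves follow this matching. Every inflow is at most $1-\varepsilon+2\varepsilon$. The goal is the root of the second funnel.

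For any matching, the chain reaches the goal after $2D+2$ moves with probability $1/2$. The time taken by these moves is independent of their directions and has mean $(2D+2)/\varepsilon$. By Markov's inequality, $\pi_d^+\ge1/4$ for $d=\lfloor(4D+4)/\varepsilon\rfloor$. So $L\le\theta$ for $D=\lfloor\varepsilon\theta/16\rfloor-1$.

An adversary matches the first $2^D$ leaves that the algorithm expands in the first tree to the first funnel. This forces $N>2^D$.

*Randomized lower bound.* Rounding $\theta$ down, assume that $\theta=r^4$, where $r\ge16$ is a power of 2. The state space has layers $i=0,1,\dots$ of sizes
$$W_i=\begin{cases}\min(2^i,r^3)&i\le r,\\ \lfloor\theta/i\rfloor&r\le i\le r^2,\\ r^2&i\ge r^2.\end{cases}$$
Identify layer $i$ with the partition of $[0,1)$ into $W_i$ equal half-open intervals. For $I$ in layer $i$ and $I'$ in layer $i+1$, let $P(I,I')=|I\cap I'|/|I|$.

Each interval meets at most two intervals of the next layer, so two actions suffice. At time $i$ the chain is uniform on layer $i$. The inflow in layer $i+1$ is
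$$\frac{W_i}{W_{i+1}}\le\frac{1+1/r}{1-1/r^2},$$
which is at most $1+\varepsilon$ for large $r$.

A goal in a layer $i\in[r,r^2]$ gives $L=iW_i\le\theta$. These layers contain at least $\frac14\theta\ln\theta-\sqrt\theta$ states. If the goal is uniform among them, every algorithm expands at least half of them on average. ∎

**Several goal states.** The factor $k$ in Theorem 5 comes from keeping only the most probable goal. One might expect a randomized algorithm to do much better, since it needs to find only one of the $k$. It cannot, once $\theta$ is large enough.

**Theorem 10.** *There is an absolute constant $c_0>0$ such that, for all $k\ge1$ and $\theta\ge2560\,k^{k+2}$,*
$$c_0k\theta\le\mathrm{Rand}(\theta,k,1)\le\mathrm{Det}(\theta,k,1)\le1+k\theta.$$

The proof is in Appendix B. Its construction uses a large action set. It has $k$ possible solution depths, and the paths merge in a way that hides which depth is worth trying in which part of the graph.

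For arbitrary $k$, apply the theorem with the largest $k'\le k$ that satisfies its condition. For an upper bound, interleave FillGS and LubyTS. For large $\theta$ this gives
$$\Omega\Big(\theta\min\Big\{k,\frac{\log\theta}{\log\log\theta}\Big\}\Big)\le\mathrm{Rand}(\theta,k,1)\le O\big(\theta\min\{k,\log\theta\}\big).$$
So the interleaving, which needs neither $k$ nor $\theta$, is within a factor $O(\log\log\theta)$ of optimal for every $k$.

## 7 Conclusions and future works

The probabilities of paths to the same state can be added. Filling search does so while keeping the slenderness guarantee for every Markovian policy. With a balanced policy and one goal state, it achieves deterministically the bound $d/\pi_d^+$, plus one, that sampling achieves in expectation when given the best depth. Inflow 1 is the exact threshold for such a guarantee, and the linear dependence on the number of goal states is optimal.

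We have not closed the $\log\log\theta$ gap when $k$ grows with $\theta$, and we do not know whether Theorem 10 holds with a bounded number of actions. We have also run no experiments. The extra arithmetic is most likely to pay off when expansions are expensive, for instance when the policy is a large network. Finally, the cost $c$ could serve as a training loss: as the ladder shows, it charges a policy little for dividing its probability among routes that meet again.

## Appendix A: Filling with local updates

*Proof of Theorem 8.* In a call `pour(m)`, let $f_t$ be the mass arriving in round $t$ and let $r_t$ be the part retained. Then $f_{t+1}=(f_t-r_t)P$.

*Success.* Suppose that $m\ge B$ and the call returns false. Use the functions $h_t$ from the proof of Theorem 5, with $h_{-1}=0$. For $t\ge0$ we have $h_t=Qh_{t-1}\le Ph_{t-1}$ away from $g$. In particular, since $f_1=(m-1)P(s_0,\cdot)$,
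$$\langle f_1,h_{d-1}\rangle\ge(m-1)q_d.$$
As $B\ge1+d$, rounds $1,\dots,d$ are all executed. The state $g$ never fills, so $f_t-r_t$ vanishes at $g$. Therefore, for $1\le t\le d$,
$$\langle f_t,h_{d-t}\rangle\le\langle r_t,h_{d-1}\rangle+\langle f_{t+1},h_{d-t-1}\rangle.$$
Summing, and using $\nu(g)<1$ and (4), we get
$$(m-1)q_d\le\langle\nu,h_{d-1}\rangle<\sum_xh_{d-1}(x)\le(B-1)q_d,$$
a contradiction. So the last call has $m<2B$.

*Expansions.* Suppose $y$ fills in round $t$ of `pour(m)`. Let $U$ consist of $y$ and the states filled in earlier rounds, and let $h=h_{U,y}$. Then $Ph=h$ on $U\setminus\{y\}$, and only these states passed on mass in earlier rounds. Hence
$$m\,h(s_0)=\Big\langle f_t+\sum_{u<t}r_u,\ h\Big\rangle\ge\sum_{x\in U}h(x).$$
Thus $c(y)\le m<2B$. Theorem 2, applied with an empty goal set, shows that at most $2B$ states have such a cost.

*Operations.* At most $m$ states fill during `pour(m)`, so a round takes $O(|\mathcal A|m)$ operations. If each state determines its depth, it receives mass in only one round, and the whole call takes $O(|\mathcal A|m)$ operations. Summing over the calls gives both bounds. ∎

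## Appendix B: A lower bound for several goal states

We prove the lower bound of Theorem 10; the upper bound is Theorem 5. For $k<360$ a single chain suffices, so assume $k\ge360$. Notation in this appendix is local.

Let $\Lambda$ be the largest multiple of $k^{k+2}$ with $2560\Lambda\le\theta$, so that $\Lambda\ge\theta/5120$. For $j=0,\dots,k$ put
$$d_j=k^{j+1},\qquad \lambda_j=1-1/d_j,\qquad n_j=\Lambda/d_j.$$
Let $n=\sum_jn_j$ and $M=40k\Lambda$. Note that $n_j\ge k$ and $\lambda_j^{d_j}\ge1/4$.

**The state space.** It consists of $s_0$, $M$ states called *cells*, and infinite chains called *tails*, numbered $0,\dots,n$. The cells are arranged in ordered, possibly empty, *lists* numbered $0,\dots,n$. The successor of a cell is the next cell of its list. The successor of the last cell of list $i$ is the first state of tail $i$.

From $s_0$ the policy moves to a uniformly random cell. From a cell it returns to $s_0$ with probability $1/M$, and otherwise moves to the successor. Along a tail it advances with probability 1. This is a balanced policy, and it can be realized as the uniform policy on $M$ actions.

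**The random arrangement.** Independently for each $i\ge1$, draw a *type* $t_i\in\{0,\dots,k\}$ and a length $\ell_i\ge0$ with
$$\Pr(t_i=j,\ \ell_i=r)=\frac{n_j}{n}\cdot\frac{\lambda_j^r}{d_j}.$$
If $\sum_{i\ge1}\ell_i>M$, the draw is void and no search is run. Otherwise list 0 takes the remaining length, and the cells are placed uniformly at random in the $M$ positions. A given choice of types and arrangement thus has probability proportional to
$$\prod_{i=1}^n\frac{n_{t_i}}{d_{t_i}}\,\lambda_{t_i}^{\ell_i}.\tag{5}$$

Let $\mathcal E$ be the event that $\sum_{i\ge1}\ell_i\le M/2$ and that, for every $j\ge1$, at most $2n_j$ lists have type $j$. The mean of $\sum_{i\ge1}\ell_i$ is at most $(k+1)\Lambda\le M/20$. By the inequalities of Markov and Chebyshev,
$$\Pr(\mathcal E^c)\le\frac1{10}+\sum_{j\geq1}\frac1{n_j}\le\frac1{10}+\frac2k.$$

**The goals.** Draw $J$ uniformly from $\{1,\dots,k\}$. Mark each list of type $J$ independently with probability $k/(2n_J)$. The goals are the $d_J$-th states of the tails of the marked lists.

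Call the problem *admissible* if $\mathcal E$ holds, at most $k$ lists are marked, and at least $k/16$ marked lists have length at least $d_J$. Given $J$, these two counts are binomial, with means $k/2$ and at least $k/8$. By Chebyshev's inequality, the two conditions fail with probability at most $2/k$ and $32/k$. Hence
$$\Pr(\text{admissible})\ge0.9-36/k\ge0.8.$$

In an admissible problem, at least $kd_J/16$ cells are among the last $d_J$ cells of a marked list. If the first step enters such a cell, then a goal is reached by time $2d_J$ with probability at least $(1-1/M)^{d_J}\ge1/2$. Therefore
$$\pi^+_{2d_J}\ge\frac{kd_J}{32M},\qquad L\le\frac{64M}{k}=2560\Lambda\le\theta.$$
So every admissible problem belongs to the class in the theorem.

**What a search learns.** Fix a deterministic algorithm. Run it for at most $N_0=\lfloor k\Lambda/200\rfloor\le M/4$ expansions, with every goal test answered negatively. This run is independent of $J$ and of the marks, given the types and the arrangement. It agrees with the real run up to the first goal. Let $b_i$ be the number of states it expands in tail $i$. These form an initial segment of the tail, and $\sum_ib_i\le N_0$.

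At any time, cut every list after each unexpanded cell. Call a part that ends in an unexpanded cell a *piece*. What remains at the end of list $i$ is its *suffix*, which consists of $a_i\ge0$ expanded cells.

The history of the run determines the pieces and the suffixes, because following known successors from any cell leads to an unexpanded cell or to a tail. Conversely, any choice of types and any distribution of the pieces into $n+1$ ordered sequences, placed before the suffixes, produces the same history. Given the history, these choices therefore have probabilities proportional to (5). On $\mathcal E$, list 0 contains at least $M/2-N_0\ge M/4$ pieces throughout the run.

Define
$$\Phi=\sum_{i\ge1:\,t_i\ge1}d_{t_i}\min\Big\{1,\frac{a_i}{d_{t_i-1}}\Big\},\qquad 
\Psi=\sum_{i\ge1:\,t_i\ge1}d_{t_i}\,\mathbf 1\{a_i\le d_{t_i-1},\ b_i\ge d_{t_i}\}.$$
The first sum accounts for lists whose known suffix is long enough to suggest their type. The second accounts for tails explored deeply without such evidence.

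*Proof of Theorem 10.* By a union bound over the marks,
$$\Pr(\mathcal E,\ N\le N_0)\le\frac1k\sum_{j=1}^k\frac{k}{2n_j}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{i:t_i=j,\ b_i\ge d_j\}\big]\le\frac{\mathbb E[\mathbf 1_{\mathcal E}(\Phi+\Psi)]}{2\Lambda},$$
where $\Phi$ and $\Psi$ are evaluated at the end of the run. By Lemmas 11 and 12 below, this is at most $129N_0/(2k\Lambda)<1/3$.

So with probability greater than $0.4$, the problem is admissible and $N>N_0$. Conditionally on admissibility, every deterministic algorithm therefore has $\mathbb E[N]\ge k\Lambda/500$. Averaging over random seeds extends this to randomized algorithms. Since $\Lambda\ge\theta/5120$, the theorem follows. ∎

**Lemma 11.** *At the end of the run, $\mathbb E[\mathbf 1_{\mathcal E}\Phi]\le N_0/k$.*

*Proof.* Initially $\Phi=0$, and only the expansion of a cell can change it. Suppose the next expansion is the last cell of a piece $F$ with $a$ cells. Then $\Phi$ changes only if $F$ is the last piece of a list of some type $j\ge1$. In that case the suffix grows by $a$, and $\Phi$ grows by at most $d_j\min\{1,a/d_{j-1}\}$.

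Condition on the history, on all types, and on the ordered distribution of the other pieces. We may assume that this conditioning is compatible with $\mathcal E$, since otherwise it contributes nothing. Only the position at which $F$ is inserted remains random. By (5), each position in list 0 has weight 1, and each position in a list of type $j$ has weight $\lambda_j^a$.

List 0 offers at least $M/4$ positions. So $F$ is the last piece of a given list of type $j$ with probability at most $4\lambda_j^a/M$. There are at most $2n_j$ such lists. The expected increase of $\Phi$ is thus at most
$$\frac{8\Lambda}{M}\sum_{j=1}^k\lambda_j^a\min\Big\{1,\frac a{d_{j-1}}\Big\}.$$
The terms with $d_j\le a$ sum to at most 2, because $\lambda_j^a\le e^{-a/d_j}\le d_j/a$. The terms with $d_{j-1}\ge a$ also sum to at most 2. At most one other term remains, and it is at most 1. Each expansion therefore contributes at most $40\Lambda/M=1/k$. ∎

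**Lemma 12.** *At the end of the run, $\mathbb E[\mathbf 1_{\mathcal E}\Psi]\le128N_0/k$.*

*Proof.* Fix $i\ge1$ and $j\ge1$. Condition on the final history, and on the types and contents of all lists other than 0 and $i$. Suppose that this conditioning is compatible with $\mathcal E$ and that $a_i\le d_{j-1}$. We show that $t_i=j$ then has conditional probability at most $64/k$.

Let $R$ be the number of pieces left for lists 0 and $i$. Then $R\ge M/4\ge\max\{N_0,d_{j-1}\}$. Each piece has exactly one unexpanded cell, so together they have at most $R+N_0\le2R$ cells.

A distribution of these pieces corresponds bijectively to an ordering of all $R$ of them and a number $r\in\{0,\dots,R\}$: the first $r$ go to list $i$ and the rest to list 0. Let $S_r$ be the number of cells in the first $r$ pieces of a uniformly random ordering. Then $S_r\ge r$ and $\mathbb E[S_r]\le2r$. By (5), the conditional probability that $t_i=u$ is proportional to
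$$Z_u=\frac{n_u}{d_u}\,\lambda_u^{a_i}\sum_{r=0}^R\mathbb E\big[\lambda_u^{S_r}\big].$$

Since $S_r\ge r$, we have $Z_j\le n_j$. For $r<d_{j-1}$, Jensen's inequality gives
$$\mathbb E\big[\lambda_{j-1}^{S_r}\big]\ge\lambda_{j-1}^{2r}\ge\frac1{16}.$$
Also $\lambda_{j-1}^{a_i}\ge1/4$. Hence $Z_{j-1}\ge n_{j-1}/64=kn_j/64$, which proves the claim.

The history determines $a_i$ and $b_i$, and $\sum_{j:\,d_j\le b_i}d_j\le2b_i$. Summing over $i$ and $j$ gives
$$\mathbb E[\mathbf 1_{\mathcal E}\Psi]\le\frac{64}{k}\,\mathbb E\Big[\sum_i2b_i\Big]\le\frac{128N_0}{k}.\qquad∎$$
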